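# A Short Proof and a Correction of Necessary Optimality Conditions for Degenerate Nonlinear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Brezhneva and Tret'yakov stated a multiplier rule for inequality constraints that are tangent 2-regular along a critical direction. We derive it from one inequality and the Farkas lemma. Their definition of tangent 2-regularity contains a function $\omega$ with no quantifier. If the definition is required for every $\omega$, we prove the rule for all differentiable objectives. If it is required for some $\omega$, we prove the rule for objectives with a quadratic Taylor remainder, and show that it is false for objectives that are only $C^1$. We also prove a rule of arbitrary order, under a Mangasarian–Fromovitz-type condition, for constraints whose lower-order derivatives vanish.

We consider the problem

$$\underset{x\in S}{\text{minimize}}\ f(x),\qquad S=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

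at a local minimizer $x^*$ where the classical constraint qualifications may fail. Inactive constraints play no role near $x^*$, so we assume that $g(x^*)=0$.

Such problems have been studied by means of $p$-regularity [2] and related constructions; see, for example, [3–7]. Our subject is the main result of Brezhneva and Tret'yakov [1, Theorem 1], published there without proof. The route outlined in [1] represents $S$ as an intersection of auxiliary sets, writes optimality conditions for each, and combines them. The proof in part 1 omits all three steps. It uses no property of the auxiliary sets and expands $f$ only to first order.

The statement needs one correction. If the function $\omega$ in [1, Definition 2] is merely required to exist, the hypothesis $f\in C^1$ is insufficient (part 2). We prove the theorem as printed when $\omega$ is arbitrary. Under the weaker reading, we prove it when $f$ has a quadratic remainder, which agrees with the standing assumption of sufficient smoothness in [1]. Part 3 treats the other necessary conditions of [1]. Its sufficient conditions are not considered.

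Testing $f$ on feasible arcs and then applying the Farkas lemma is the classical scheme of Kuhn and Tucker [8]. The closest earlier argument known to us is Penot's [9]: for a twice differentiable objective and a critical direction, the gradient is nonnegative on the asymptotic second-order tangent cone. The vectors called attainable below lie in that cone. Hence, for such objectives, case (b) of Theorem 1 also follows from his result and the Farkas lemma. We add a choice of $\omega$ adapted to $f$, which removes the need for second derivatives, and the counterexamples. We have not had access to the full texts of [3–7] and make no line-by-line comparison with them.

Apart from elementary calculus, we use only the following fact.

**Farkas lemma** [10]. *Let $c,a_1,\dots,a_N\in\mathbb R^n$, $N\ge0$. If $\langle c,\xi\rangle\ge0$ whenever $\langle a_l,\xi\rangle\le0$ for all $l$, then $c+\sum_l\lambda_la_l=0$ for some $\lambda_l\ge0$.*

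## 1. TANGENT 2-REGULAR CONSTRAINTS

We first recall the notation needed to state the theorem. Let $g\in C^2$, let $h$ satisfy $\langle g_i'(x^*),h\rangle\le0$ for all $i$, and put

$$I_1=\{i\mid\langle g_i'(x^*),h\rangle=0\}.$$

In [1], subsets $A_1,\dots,A_s$ of $I_1$ are chosen whose gradients generate maximal acute cones. Each pair $\nu=(k,j)$ with $j\in I_1\setminus A_k$ is assigned a function

$$\tilde g_\nu=g_j+\sum_{i\in A_k}\alpha_{\nu i}\,g_i,\qquad \alpha_{\nu i}\ge0,\qquad \tilde g_\nu'(x^*)=0,\tag{2}$$

and it is assumed that $\langle\tilde g_\nu''(x^*)h,h\rangle\le0$. Let $I_0^1=\bigcup_kA_k$, and let $I_0^2$ consist of the pairs $\nu$ for which this inequality is an equality. The 2-factor Lagrange function is

$$L_2(x,\lambda,h)=f(x)+\sum_{i\in I_0^1}\lambda_i\,g_i(x)+\sum_{\nu\in I_0^2}\lambda_\nu\langle\tilde g_\nu'(x),h\rangle .$$

As in [1, Example 1], each term has its own multiplier. List the vectors $g_i'(x^*)$, $i\in I_0^1$, and $\tilde g_\nu''(x^*)h$, $\nu\in I_0^2$, as $a_1,\dots,a_N$. Then

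$$L_{2x}'(x^*,\lambda,h)=f'(x^*)+\sum_{l=1}^N\lambda_la_l.\tag{3}$$

Put

$$K=\{\xi\in\mathbb R^n\mid\langle a_l,\xi\rangle\le0,\ l=1,\dots,N\}.$$

**Definition 1.** A *scale* is a positive function $\omega(\alpha)$ such that $\omega(\alpha)/\alpha\to0$ and $\alpha^2/\omega(\alpha)\to0$ as $\alpha\to+0$. A vector $\xi$ is *attainable at the scale* $\omega$ if $S$ contains points

$$x(\alpha)=x^*+\alpha h+\omega(\alpha)\xi+o(\omega(\alpha)),\qquad\alpha\to+0.\tag{4}$$

**Definition 2.** The mapping $g$ is *weakly tangent 2-regular* at $x^*$ along $h$ if each $\xi\in K$ is attainable at some scale. It is *strongly tangent 2-regular* if each $\xi\in K$ is attainable at every scale.

These are the two readings of [1, Definition 2].

**Theorem 1.** *In the setting above, let $x^*$ be a local minimizer for problem (1), let $f$ be differentiable at $x^*$, and let $\langle f'(x^*),h\rangle=0$. Suppose that one of the following holds:*

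(a) *$g$ is strongly tangent 2-regular at $x^*$ along $h$;*

(b) *$g$ is weakly tangent 2-regular at $x^*$ along $h$, and*

$$f(x)-f(x^*)-\langle f'(x^*),x-x^*\rangle=O(\|x-x^*\|^2).\tag{5}$$

*Then there is $\lambda^*\ge0$ such that*

$$L_{2x}'(x^*,\lambda^*,h)=0.\tag{6}$$

**Proof.** Put

$$\rho(\alpha)=\alpha^2+\sup_{\|d\|\le\|h\|+1}\bigl|f(x^*+\alpha d)-f(x^*)-\alpha\langle f'(x^*),d\rangle\bigr|.$$

By differentiability, $\rho(\alpha)=o(\alpha)$.

Each $\xi\in K$ is attainable at a scale $\omega$ with $\rho=o(\omega)$. In case (b), $\rho=O(\alpha^2)$, so the scale supplied by the hypothesis has this property. In case (a), take $\omega=\sqrt{\alpha\rho}$, for which

$$\alpha^2/\omega\le\rho/\omega=\omega/\alpha=\sqrt{\rho/\alpha}\to0.$$

The corresponding points (4) satisfy $(x(\alpha)-x^*)/\alpha\to h$. Since $\langle f'(x^*),h\rangle=0$, for small $\alpha$ we have

$$0\le f(x(\alpha))-f(x^*)\le\langle f'(x^*),x(\alpha)-x^*\rangle+\rho(\alpha)=\omega(\alpha)\langle f'(x^*),\xi\rangle+o(\omega(\alpha)).$$

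Dividing by $\omega(\alpha)$ gives $\langle f'(x^*),\xi\rangle\ge0$ for all $\xi\in K$. The Farkas lemma and (3) yield (6). ∎

Condition (5) holds if $f\in C^2$, or if $f'$ is Lipschitz near $x^*$. The proof needs the points (4) only along a sequence $\alpha\to+0$, and it does not depend on how the vectors $a_l$ were chosen.

Substituting (2) into (6) and collecting terms gives the second form of the rule in [1]:

$$f'(x^*)+\sum_{i\in I_1}\lambda_i\,g_i'(x^*)+\sum_{i\in I_1}\gamma_i\,g_i''(x^*)h=0,\qquad\lambda_i,\gamma_i\ge0.\tag{7}$$

**Example 1.** The constraints of [1, Example 1] are

$$-x_1\le0,\qquad -x_2\le0,\qquad x_2-x_1^2+x_2^2+x_3^2\le0,$$

with $x^*=0$ and $h=(1,0,1)^{\mathrm T}$. Here $K=\{\xi\mid\xi_2=0,\ \xi_3\le\xi_1\}$. For $\xi\in K$, any scale $\omega$, and small $\alpha$, the point $x=\alpha h+\omega(\alpha)\xi$ has $x_2=0$ and $0<x_3\le x_1$, so it is feasible. Thus these constraints are strongly tangent 2-regular.

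## 2. SMOOTHNESS OF THE OBJECTIVE FUNCTION

In case (b), condition (5) cannot be replaced by $f\in C^1$. It cannot even be replaced by Hölder continuity of $f'$ with an exponent less than 1. Below, $e_i$ denotes the $i$th coordinate vector.

**Example 2.** Fix an integer $q\ge1$, put $\sigma=2-\frac1{2q}$, and consider in $\mathbb R^3$

$$f(x)=x_2+|x_1|^\sigma,\qquad g_1(x)=-x_3,\qquad g_2(x)=x_3+x_2^{2q}-x_1^{4q-1}.$$

The derivative $f'$ is Hölder continuous with exponent $1-\frac1{2q}$. On $S$ we have $x_2^{2q}\le x_1^{4q-1}$, hence $|x_2|\le|x_1|^\sigma$ and $f\ge0$. So $x^*=0$ is a minimizer. Take $h=e_1$, which is orthogonal to $f'(0)=e_2$.

Since $g_1'(0)=-e_3$ and $g_2'(0)=e_3$, the acute cones correspond to $A_1=\{1\}$ and $A_2=\{2\}$. Both functions (2) equal $\tilde g=x_2^{2q}-x_1^{4q-1}$, and $\tilde g''(0)h=0$. The vectors $a_l$ are therefore $-e_3,\ e_3,\ 0,\ 0$, and $K=\{\xi\mid\xi_3=0\}$.

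Take $\omega(\alpha)=\alpha^\tau$ with $\sigma<\tau<2$. For $\xi\in K$, the point $x=\alpha h+\omega(\alpha)\xi$ has

$$x_3=0,\qquad x_1/\alpha\to1,\qquad x_2=o(\alpha^\sigma),$$

so it is feasible for small $\alpha$. Thus $g$ is weakly tangent 2-regular. However, the left-hand sides of (6) and (7) have second coordinate 1 for all multipliers. Under the weak reading, Theorem 1 of [1] is therefore false as printed.

## 3. DEGENERACY OF ARBITRARY ORDER

We now construct the feasible points instead of assuming that they exist. Straight rays suffice.

Suppose that each $g_i$ is of class $C^{p_i}$ for an integer $p_i\ge1$, and that

$$g_i^{(j)}(x^*)=0,\qquad 1\le j<p_i.\tag{8}$$

This is no restriction when $p_i=1$. For a fixed $h$, put

$$P_i(d)=g_i^{(p_i)}(x^*)[d]^{p_i},\qquad b_i=g_i^{(p_i)}(x^*)[h]^{p_i-1},\qquad I(h)=\{i\mid P_i(h)=0\}.$$

Thus $P_i'(h)=p_ib_i$.

**Theorem 2.** *Let $x^*$ be a local minimizer for problem (1), let $f$ be differentiable at $x^*$, and let (8) hold. Suppose that $P_i(h)\le0$ for all $i$, and that some $\xi_0$ satisfies $\langle b_i,\xi_0\rangle<0$ for all $i\in I(h)$. Then either $\langle f'(x^*),h\rangle>0$, or there are $\lambda_i\ge0$ such that*

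$$f'(x^*)+\sum_{i\in I(h)}\lambda_ib_i=0.\tag{9}$$

**Proof.** Assume that $\langle f'(x^*),h\rangle\le0$, and let $\langle b_i,\xi\rangle<0$ for all $i\in I(h)$. Fix $t>0$ so small that $d=h+t\xi$ satisfies $P_i(d)<0$ for every $i$. This is possible by continuity for $i\notin I(h)$, and because $P_i(h+t\xi)=tp_i\langle b_i,\xi\rangle+O(t^2)$ for $i\in I(h)$. By (8),

$$g_i(x^*+\alpha d)=\frac{\alpha^{p_i}}{p_i!}P_i(d)+o(\alpha^{p_i})<0$$

for small $\alpha>0$. So $d$ is a feasible direction, and

$$0\le\langle f'(x^*),d\rangle\le t\langle f'(x^*),\xi\rangle.$$

If only $\langle b_i,\xi\rangle\le0$ for $i\in I(h)$, apply this to $\xi+\varepsilon\xi_0$ and let $\varepsilon\to+0$. Again $\langle f'(x^*),\xi\rangle\ge0$, and the Farkas lemma gives (9). ∎

The passage to $\xi+\varepsilon\xi_0$ is the usual way of applying the Mangasarian–Fromovitz condition [11]. Rules of the type (9) are the subject of [3–7], and we claim no priority for the statement.

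Taking $p_i=1$ for the constraints with nonzero gradient and $p_i=2$ for the others gives part 1 of [1, Theorem 2].

The index sets in [1, Theorem 3] admit two readings. In both, we give each term its own multiplier.

As printed, each set ranges over all active constraints. The first line of [1, Definition 5] then supplies the vector $\xi_0$ for $p_1=\dots=p_m=1$. The conclusion follows from Theorem 2, with zero multipliers on the higher-order terms.

That reading excludes constraints with zero gradient. To admit them, one restricts the $k$th index set to the $k$th block of the normalization in [1, part 3]. Theorem 2, with $p_i=k$ on the $k$th block, then gives the conclusion, provided that (8) holds and $P_i(h)\le0$ for all $i$. The normalization in [1] requires less than (8), namely $g_i^{(j)}(x^*)[h]^{j-1}=0$ for $j<p_i$. Under the blockwise reading this is insufficient for $p=3$, even with polynomial data.

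**Example 3.** In $\mathbb R^4$, let $x^*=0$, $h=e_1$, and

$$f=x_2+x_1^2,\qquad g_1=-x_3,\qquad g_2=x_1x_4,\qquad g_3=x_2^2+x_1^2x_2,$$

with $p_i=i$. The constraint $g_3\le0$ means $-x_1^2\le x_2\le0$, so $x^*$ is a minimizer. We have

$$g_2'(0)=g_3'(0)=0,\qquad g_3''(0)h=0,\qquad\langle f'(0),h\rangle=0,$$

and $P_i(h)=0$ for all $i$. The vectors $b_1=-e_3$, $b_2=e_4$, $b_3=2e_2$ all have negative inner product with $\xi_0=-e_2+e_3-e_4$. Nevertheless, the second coordinate of (9) reads $1+2\lambda_3=0$, which is impossible for $\lambda_3\ge0$.

## REFERENCES

1. O. A. Brezhneva and A. A. Tret'yakov, "New approach to optimality conditions for degenerate nonlinear programming problems," Dokl. Math. **93** (2), 166–169 (2016).
2. A. A. Tret'yakov, "Necessary and sufficient conditions for optimality of $p$-th order," USSR Comput. Math. Math. Phys. **24** (1), 123–127 (1984).
3. A. F. Izmailov, "Optimality conditions for degenerate extremum problems with inequality-type constraints," Comput. Math. Math. Phys. **34** (6), 723–736 (1994).
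4. A. F. Izmailov, "Optimality conditions in extremal problems with nonregular inequality constraints," Math. Notes **66** (1), 72–81 (1999).
5. A. F. Izmailov and M. V. Solodov, "Optimality conditions for irregular inequality-constrained problems," SIAM J. Control Optim. **40** (4), 1280–1295 (2001).
6. O. A. Brezhneva and A. A. Tret'yakov, "The $p$-th order necessary optimality conditions for inequality-constrained optimization problems," in *Computational Science and Its Applications — ICCSA 2003*, Lecture Notes in Computer Science, Vol. 2667 (Springer, Berlin, 2003).
7. O. A. Brezhneva and A. A. Tret'yakov, "When the Karush–Kuhn–Tucker theorem fails: constraint qualifications and higher-order optimality conditions for degenerate optimization problems," J. Optim. Theory Appl. **174**, 367–387 (2017).
8. H. W. Kuhn and A. W. Tucker, "Nonlinear programming," in *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability* (Univ. of California Press, Berkeley, 1951), pp. 481–492.
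9. J.-P. Penot, "Second-order conditions for optimization problems with constraints," SIAM J. Control Optim. **37** (1), 303–318 (1998).
10. J. Farkas, "Theorie der einfachen Ungleichungen," J. Reine Angew. Math. **124**, 1–27 (1902).
11. O. L. Mangasarian and S. Fromovitz, "The Fritz John necessary optimality conditions in the presence of equality and inequality constraints," J. Math. Anal. Appl. **17**, 37–47 (1967).
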